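\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Positive-definiteness under separable priors: elementary proofs of the dense threshold and the sparse bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carter and Rossell gave conditions for a symmetric $k\times k$ matrix with independent entries to be positive-definite with high probability. Their threshold for dense matrices rests on the Bai--Yin theorem and on Tracy--Widom universality, and their bounds for sparse matrices on matrix concentration inequalities. We prove these results directly, under the same assumptions. In the dense case we evaluate the Schur complement formula at one random real point and complete a square. This reaches the $k^{-2/3}$ scale with only four moments, and needs no local law, Gaussian comparison or path counting. In the sparse case a one-paragraph count of walks suffices, and gives slightly better constants.
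\end{abstract}

\textbf{\textit{Keywords---}} Positive-definite matrix, separable prior, Wigner matrix, barrier method

\bigskip

One way to place a prior on positive-definite matrices is to draw a symmetric $k\times k$ matrix $\Theta=(\theta_{ij})$ from a distribution $p$ with independent entries, and to condition on $\Theta\succ0$. The resulting prior lies at total variation distance $1-c$ from $p$, where
\[
c=\PP(\Theta\succ0).
\]
When $\Theta$ has a random pattern $Z$ of non-zero off-diagonal entries, the conditioning also reweights each pattern $z$ by $c_z=\PP(\Theta\succ0\mid Z=z)$. One therefore wants to know when $c$ and $c_z$ are near 1.

\citet{CR} answered this in three theorems. For a fixed diagonal $\mu$ and off-diagonal variance $\sigma^2$, the first places the threshold for $c$ at $\mu/(\sigma\sqrt k)=2$, and shows that any margin of larger order than $k^{-2/3}$ gives $c\to1$. The second deduces a version for random diagonals, and the third bounds $c_z$ for each finite $k$. Their proofs reduce the statements to results in random matrix theory. The threshold comes from \citet{BY}, who count closed walks of growing length. The $k^{-2/3}$ margin comes from the edge universality theorem of \citet{LY}. That theorem is proved by iterated Green function comparison, starting from the local semicircle law and edge universality in \citet{EKYY2,EKYY1}, and ultimately from the Gaussian ensembles. The recent treatment by \citet{Kwak} also uses local laws and comparison. The moment method reaches the same scale for symmetric laws with many more moments \citep{Sosh,Kho}. The bounds on $c_z$ come from the matrix Gaussian and Bernstein inequalities in \citet{Tropp15}, which rely on Lieb's concavity theorem.

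Our first contribution is a self-contained proof of the dense threshold, including the $k^{-2/3}$ margin. Its tools are the inverse of a block matrix, the variance of a quadratic form and Kolmogorov's maximal inequality for martingales. The idea of bounding an extreme eigenvalue by a real barrier, defined through the trace of a resolvent, is due to \citet{BSS}, and \citet{SV} applied it to random matrices. The closest work is that of \citet{CT}, who moved such a barrier through a sequence of rank-one updates to obtain the Bai--Yin limits for sample covariance matrices. They asked whether the method adapts to Wigner matrices, and whether it can detect the Tracy--Widom scale. We add a small multiple of the squared resolvent to the trace, and replace the sequence of updates by the removal of a single row. This bounds the largest eigenvalue of a Wigner matrix from above at that scale. Our second contribution is a direct proof of the bounds on $c_z$, in which one lemma covers both Gaussian and bounded entries.

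Section \ref{sec:barrier} sets out the barrier argument, and Section \ref{sec:dense} applies it to $c$. Section \ref{sec:sparse} treats $c_z$, and corrects a misprint in one of the original bounds. Theorems \ref{thm:dense}--\ref{thm:sparse} carry the same numbers as in \citet{CR}. The proofs are collected in the appendix.

\textbf{Notation.} We write $\lmax(V)$ and $\|V\|$ for the largest eigenvalue and operator norm of a symmetric matrix $V$, and $s-V$ for $sI-V$. The extreme diagonal entries of $\Theta$ are $\theta_{\min}$ and $\theta_{\max}$. A pattern $z$ is viewed as a graph on $\{1,\dots,k\}$ with maximum degree $d_z$. The indicator of an event $F$ is $\I_F$, and $x_+=\max\{x,0\}$.

\section{Bounding the largest eigenvalue}\label{sec:barrier}

In this section $W$ is a symmetric $k\times k$ matrix with zero diagonal, whose entries above the diagonal are i.i.d.\ with
\begin{equation}\label{eq:ass}
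\E W_{12}=0,\qquad \E W_{12}^2=1/k,\qquad \E W_{12}^4\le K/k^2,\qquad |W_{12}|\le10^{-3}.
\end{equation}
Constants $C$ depend only on $K$ and may change between occurrences. We put $\eps=k^{-1/3}$ and take $k$ large in terms of $K$, so that in particular $\eps\le1/6$.

Let $W'$ be $W$ without its last row and column, and let $w$ hold the first $k-1$ entries of the last column. We write $\E'$ for expectation over $w$ with $W'$ fixed. Two standard formulas are needed. First, expanding the square shows that for a fixed symmetric $M$,
\begin{equation}\label{eq:var}
\E[w^\top Mw]=\frac{\tr M}{k},\qquad
\Var(w^\top Mw)=\Var(w_1^2)\sum_iM_{ii}^2+\frac{2}{k^2}\sum_{i\ne j}M_{ij}^2\le\frac{C\tr M^2}{k^2}.
\end{equation}
Second, for $s>\lmax(W)$ let $G=(s-W)^{-1}$, $A=(s-W')^{-1}$ and $a_j=w^\top A^jw$. Block inversion gives
\begin{equation}\label{eq:schur}
G=\begin{pmatrix}A&0\\0&0\end{pmatrix}+g\begin{pmatrix}Aw\\1\end{pmatrix}\begin{pmatrix}Aw\\1\end{pmatrix}^{\!\top},
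\qquad g=G_{kk}=\frac1{s-a_1}>0,
\end{equation}
and hence
\begin{equation}\label{eq:traces}
\tr G=\tr A+g(1+a_2),\qquad \tr G^2=\tr A^2+2ga_3+g^2(1+a_2)^2.
\end{equation}

The \emph{barrier} of a symmetric matrix $V$ of size $k$ or $k-1$ is the smallest $s\ge2-\eps$ such that $s>\lmax(V)$ and $R=(s-V)^{-1}$ satisfies
\begin{equation}\label{eq:barrier}
\tr(R+\eps^2R^2)\le k,\qquad \max_jR_{jj}\le4.
\end{equation}
It exists because both left-hand sides decrease continuously to 0 as $s$ grows, and the first diverges as $s\downarrow\lmax(V)$. Let $u$ and $v$ be the barriers of $W$ and $W'$. For the rest of the section $G,A,g,a_j$ are evaluated at $s=u$, and
\[
B=(v-W')^{-1},\qquad b_j=w^\top B^jw,\qquad \Delta=u-v.
\]
Unlike $A$, the matrix $B$ is independent of $w$. Let $\Omega$ be the event that $b_1\le3/2$, and that the same holds when any other row and column are removed in place of the last. Both $u$ and $\Omega$ are invariant under relabelling of the indices.

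Lemma \ref{lem:good} shows that the second constraint in \eqref{eq:barrier} is rarely binding, and Lemma \ref{lem:shift} that one row moves the barrier by order $1/k$.

\begin{lemma}\label{lem:good}
We have $\Delta\ge0$, $a_j\le b_j$ for $j\ge1$, and $\PP(\Omega^c)\le Ck^{-3}$. On $\Omega$ we have $g\le3$, and either $u=2-\eps$ or $\tr(G+\eps^2G^2)=k$.
\end{lemma}

\begin{lemma}\label{lem:shift}
$\E'[\Delta^2\I_\Omega]\le Ck^{-2}$.
\end{lemma}

By symmetry, the trace in \eqref{eq:barrier} can be studied through one diagonal entry. By \eqref{eq:schur}, the last one is
\[
y=(G+\eps^2G^2)_{kk}=g+\eps^2g^2(1+a_2).
\]
Lemma \ref{lem:entry} bounds $y$ in terms of three functions of $W'$,
\[
\kappa=\min\{v-2,1\}\in[-\eps,1],\qquad q=\frac{\eps^2\tr B^2}{k}\in[0,1],\qquad \rho=1+\kappa+q\in[5/6,3].
\]

\begin{lemma}\label{lem:entry}
We have $\E'[(y-1)_+^2\I_\Omega]\le C(\eps+q)^2$ and
\[
\E'[y\,\I_\Omega]\le\frac1\rho+\frac q{\rho^2}+C\big(\eps^2+\eps q+\eps^{1/2}q^{3/2}\big).
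\]
\end{lemma}

The reason for the choice \eqref{eq:barrier} is the identity
\begin{equation}\label{eq:square}
\frac1\rho+\frac q{\rho^2}=1-\frac{\kappa+(\kappa+q)^2}{\rho^2}.
\end{equation}
When the trace constraint binds, the diagonal entries of $G+\eps^2G^2$ average to 1. The square in \eqref{eq:square} absorbs the errors in Lemma \ref{lem:entry} that involve $q$, which leaves room only for $\kappa$ of order $\eps^2$. Proposition \ref{prop:edge} is the precise form of this observation.

\begin{proposition}\label{prop:edge}
Under \eqref{eq:ass}, $\;\E\min\{1,(\lmax(W)-2)_+\}\le Ck^{-2/3}$.
\end{proposition}

\section{Locating the threshold for $c$}\label{sec:dense}

Let $\widetilde\Theta$ be symmetric with zero diagonal and i.i.d.\ entries above it. Their law is the same for every $k$, with mean 0, variance 1 and finite fourth moment. The parameters $\mu>0$ and $\sigma\ge0$ may vary with $k$. A routine truncation brings $-\widetilde\Theta/\sqrt k$ within \eqref{eq:ass}, so Proposition \ref{prop:edge} gives both cases below in which $c\to1$. The remaining case needs only \eqref{eq:var} and \eqref{eq:schur}.

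\begin{theorem}\label{thm:dense}
Let $\Theta=\mu I+\sigma\widetilde\Theta$ and let $k\to\infty$.
\begin{enumerate}
\item[(i)] $c\to1$ whenever $\liminf\mu/(\sigma\sqrt k)>2$.
\item[(ii)] $c\to0$ whenever $\limsup\mu/(\sigma\sqrt k)<2$.
\item[(iii)] $c\to1$ whenever $\mu/(\sigma\sqrt k)=2+\delta_k$ with $k^{2/3}\delta_k\to\infty$.
\end{enumerate}
\end{theorem}

Raising a diagonal entry preserves positive-definiteness, so random diagonals need no further estimate.

\begin{theorem}\label{thm:random}
Let $\Theta=\operatorname{diag}(\theta_{11},\dots,\theta_{kk})+\sigma\widetilde\Theta$ with random $\theta_{ii}$, and fix $\delta>0$.
\begin{enumerate}
\item[(i)] $c\to1$ whenever $\PP(\theta_{\min}>(2+\delta)\sigma\sqrt k)\to1$.
\item[(ii)] $c\to0$ whenever $\PP(\theta_{\max}<(2-\delta)\sigma\sqrt k)\to1$.
\end{enumerate}
\end{theorem}

\section{Sparse patterns}\label{sec:sparse}

We now fix $k$ and condition on $Z=z$. Lemma \ref{lem:walk} takes the place of both matrix concentration inequalities. For Gaussian entries, its proof is a special case of the argument of \citet{Buch}, who bounds the contribution of each pairing separately. Walk expansions were used for finer norm bounds by \citet{BvH} and \citet{LvHY}. Other approaches that avoid Lieb's theorem, for general sums of matrices, use trace inequalities together with exchangeable pairs or integration by parts \citep{Mackey,Tropp18}. Here it is enough to observe that a walk has no choice at a step whose edge is already prescribed.

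\begin{lemma}\label{lem:walk}
Let $X$ be symmetric and zero off the edges of $z$. Suppose that its entries on the edges are independent and have everywhere finite moment generating functions. Suppose also that, for some $\beta_1,\beta_2,\ldots\ge0$ and all $n\ge1$,
\begin{equation}\label{eq:mom}
|\E X_{ij}^n|\le\sum_{\mathcal P}\prod_{J\in\mathcal P}\beta_{|J|},
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,n\}$. Then for $s>0$,
\[
\E e^{s\lmax(X)}\le k\exp\Big(d_z\sum_{r\ge1}\frac{\beta_rs^r}{r!}\Big).
\]
\end{lemma}

\begin{example}\label{ex:slabs}
For $N(0,\sigma^2)$ entries take $\beta_2=\sigma^2$ and all other $\beta_r=0$. Then \eqref{eq:mom} is an equality, since $2m$ points have $(2m-1)!!$ pairings. For centred entries with variance $\sigma^2$ and $|X_{ij}|\le a$, take $\beta_1=0$ and $\beta_r=\sigma^2a^{r-2}$ for $r\ge2$. The one-block partition alone then gives \eqref{eq:mom}.
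\end{example}

In Theorem \ref{thm:sparse} we assume $\sigma^2d_z>0$, since otherwise $\Theta$ is diagonal and $c_z=1$.

\begin{theorem}\label{thm:sparse}
Given $Z=z$, let the $\theta_{ij}$, $i\le j$, be independent. Put $\nu=\sigma^2d_z$ and let $0<\alpha\le1$.
\begin{enumerate}
\item[(i)] If $\theta_{ii}=\mu$ and the entries on the edges are $N(0,\sigma^2)$, then $c_z\ge1-ke^{-\mu^2/(2\nu)}$. Thus $c_z\ge1-\alpha$ when $\mu\ge\sqrt{2\nu\log(k/\alpha)}$.
\item[(ii)] If $\theta_{ii}=\mu$ and the entries on the edges have mean 0, variance $\sigma^2$ and absolute value at most $a$, then
\[
c_z\ge1-k\exp\Big\{-\frac{\mu^2}{2(\nu+a\mu/3)}\Big\}.
\]
Thus $c_z\ge1-\alpha$ when $\mu\ge\max\{1,\,2(\nu+a/3)\log(k/\alpha)\}$.
\item[(iii)] If the $\theta_{ii}$ are exponential with mean $\mu$ and the entries on the edges are $N(0,\sigma^2)$, then
\begin{equation}\label{eq:exp}
c_z\ge e^{-kt/\mu}-ke^{-t^2/(2\nu)}\ \text{ for all }t>0,\qquad c_z\ge1-\frac{k\sqrt{2\nu\log k}}{\mu}.
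\end{equation}
Consequently, for $\sqrt\nu/\mu\le2\sqrt2$,
\begin{equation}\label{eq:old}
c_z\ge1-\frac{k\sqrt{2\nu}}{\mu}\Big[\sqrt{\log(2\sqrt2\,\mu/\sqrt\nu)}+1\Big].
\end{equation}
Also $c_z\ge1-\alpha$ when $\mu\ge2k\sqrt{\nu\ell}/\alpha$, where $\ell=-W_{-1}(-\alpha^2/(32e^2k^2))$ and $W_{-1}$ is the lower real branch of the Lambert function.
\end{enumerate}
\end{theorem}

The tail bounds have prefactor $k$ where \citet{CR} have $2k$. Their first bound in Part (iii) is printed as $c_z\ge1-e^{-kt/\mu}+2ke^{-t^2/(2\nu)}$, whose right-hand side exceeds 1 for small $t$. Their proof shows that this expression is meant as an upper bound on $1-c_z$, and that statement follows from \eqref{eq:exp}.

\section{Discussion}

Deciding whether $c\to1$ requires only a one-sided bound on an extreme eigenvalue, in probability. The barrier argument supplies that bound at the $k^{-2/3}$ scale without finding the limiting distribution, and this accounts for much of the saving. It does not recover the Tracy--Widom law or the almost sure form of the Bai--Yin theorem, neither of which is asserted in Theorem \ref{thm:dense}. We have not tried to make the constant in Proposition \ref{prop:edge} small.

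For setting a prior at a given $k$, the explicit bounds of Theorem \ref{thm:sparse} are more useful. With exponential diagonals, \eqref{eq:exp} gives $c_z\ge1-\alpha$ as soon as $\sigma/\mu\le\alpha/(k\sqrt{2d_z\log k})$. This condition is milder than the one involving the Lambert function, and easier to evaluate.

\appendix

\section{Section \ref{sec:barrier} proofs}

\subsection{Proof of Lemma \ref{lem:good}}

We have $u>\lmax(W)\ge\lmax(W')$, and by \eqref{eq:schur}--\eqref{eq:traces} the matrix $A$ inherits \eqref{eq:barrier} from $G$. Hence $v\le u$, and so $a_j\le b_j$. On $\Omega$ this gives $1/g=u-a_1\ge1/2-\eps\ge1/3$, and likewise $G_{jj}\le3$ for every $j$. If $u>2-\eps$, minimality of $u$ then forces equality in the trace constraint.

To bound $\PP(\Omega^c)$ we restart a maximal inequality at successive levels, in the manner of \citet{HJ}. Fix $W'$. By \eqref{eq:barrier}, $\tr B\le k$ and $\|B\|^2\le\tr B^2\le k^2\eps$, and the columns $f_i$ of $B^{1/2}$ have norm at most 2. Define
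\[
S_j=\sum_{i\le j}w_if_i,\qquad Q_j=\|S_j\|^2-\frac1k\sum_{i\le j}B_{ii},\qquad 0\le j\le k-1.
\]
Then $Q$ is a martingale with $Q_0=0$ and $Q_{k-1}\ge b_1-1$. Whenever $Q_j\le1$ we have $\|S_j\|^2\le2$, and
\[
Q_{j+1}-Q_j\le\frac1{100},\qquad
\E'[(Q_{k-1}-Q_j)^2\mid w_1,\dots,w_j]\le C\Big(\frac{\|B\|}{k}+\frac{\tr B^2}{k^2}\Big)\le C\eps^{1/2}.
\]
The first bound uses $|w_{j+1}|\le10^{-3}$. For the second, $Q_{k-1}-Q_j$ is the sum of $2\sum_{i>j}w_if_i^\top S_j$ and a centred quadratic form in $(w_i)_{i>j}$, to which \eqref{eq:var} applies.

For $l=0,\dots,24$, the value of $Q$ when it first reaches $l/50$ is therefore at most $l/50+1/100$. By Kolmogorov's inequality, the conditional probability that it goes on to reach $(l+1)/50$ is at most $C\eps^{1/2}$. Thus
\[
\PP(b_1>3/2)\le\PP(Q_{k-1}>1/2)\le(C\eps^{1/2})^{25}\le Ck^{-4}.
\]
A union bound over the $k$ rows finishes the proof. \qed

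\subsection{Proof of Lemma \ref{lem:shift}}

Fix $W'$ and an orthonormal eigenbasis, ordered by decreasing eigenvalue. Let $P_j$ project onto the first $j$ vectors, with $P_j=I$ for $j\ge k$, and put $\xi=\max_{j\ge1}w^\top P_jw/j$. By \eqref{eq:var}, the variable $T_l=2^{-l}w^\top P_{2^l}w$ has mean at most $1/k$ and variance at most $C2^{-l}k^{-2}$. Since $\xi\le2\max_{l\ge0}T_l$,
\[
\E'\xi^2\le8k^{-2}+8\sum_{l\ge0}\Var(T_l)\le Ck^{-2}.
\]
It now suffices to show that $\Delta\le C(\xi+1/k)$ on $\Omega\cap\{\Delta>0\}$. On this event $u>2-\eps$, so $\tr(G+\eps^2G^2)=k$.

Let $H=A^2+\eps^2A^3$ and $D=k-\tr(A+\eps^2A^2)$. Whatever the value of $u$, the matrix $H$ is a non-negative combination of the $P_j$, so $w^\top Hw\le\xi\tr H$. Using \eqref{eq:traces}, $g\le3$ and $a_2^2\le a_1a_3\le\frac32a_3$, we obtain
\[
D=g(1+a_2)+\eps^2\{2ga_3+g^2(1+a_2)^2\}\le C(1+w^\top Hw)\le C(1+\xi\tr H).
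\]
We compare this with two lower bounds,
\[
D\ge\Delta\tr H,\qquad D\ge k/2-\tr H.
\]
The first follows from $k\ge\tr(B+\eps^2B^2)$, $B-A\succeq\Delta A^2$ and $B^2-A^2\succeq\Delta A^3$. The second follows from $A\preceq(I+A^2)/2$. For large $k$, the second gives $1/\tr H\le C(1+\xi)/k$. The first then gives $\Delta\le C(\xi+1/\tr H)\le C(\xi+1/k)$. \qed

\subsection{Proof of Lemma \ref{lem:entry}}

Let $\zeta=b_1-k^{-1}\tr B$ and $\chi=\eps^2b_2$. By \eqref{eq:var} and $\tr B^4\le(\tr B^2)^2$,
\begin{equation}\label{eq:zeta}
\E'\zeta=0,\qquad\E'\zeta^2\le C\eps q,\qquad\E'\chi=q,\qquad\E'\chi^2\le Cq^2.
\end{equation}
Since $k^{-1}\tr B\le1-q$ by \eqref{eq:barrier}, we have $1/g\ge v-b_1\ge\rho-\zeta$. On $\Omega$ it follows that $g-1=g(1-1/g)\le3(\eps+|\zeta|)$, and so $(y-1)_+\le C(\eps+|\zeta|+\chi)$. With \eqref{eq:zeta}, this proves the first claim.

For the second claim, note that
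\[
g\,\I_\Omega\le\frac1\rho+\frac\zeta{\rho^2}+C\zeta^2,\qquad g^2\,\I_\Omega\le\frac1{\rho^2}+C|\zeta|.
\]
If $|\zeta|\le1/2$, then $\rho-\zeta\ge1/3$ and these follow by expanding $1/(\rho-\zeta)$. If $|\zeta|>1/2$, they hold for large $C$ because $g\,\I_\Omega\le3$. Therefore
\[
y\,\I_\Omega\le\frac1\rho+\frac{\zeta+\chi}{\rho^2}+C(\eps^2+\zeta^2+|\zeta|\chi).
\]
Take $\E'$, and apply \eqref{eq:zeta} and the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Proposition \ref{prop:edge}}

We discount the case $u=2-\eps$ with the weight $\phi(s)=\min\{1,e^{(s-2)/\eps^2}\}$. By symmetry among the indices and Lemma \ref{lem:good},
\begin{equation}\label{eq:sym}
\E[\phi(u)(y-1)\I_\Omega]=\E\big[\phi(u)\{k^{-1}\tr(G+\eps^2G^2)-1\}\I_\Omega\big]\ge-e^{-1/\eps}\ge-C\eps^2.
\end{equation}
Next we replace $\phi(u)$ by $\phi(v)$, which does not depend on $w$. On $\Omega$,
\begin{equation}\label{eq:swap}
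\phi(u)(y-1)\le\phi(v)(y-1)+2\phi(v)\frac{\Delta}{\eps^2}(y-1)_++C\frac{\Delta^2}{\eps^4}.
\end{equation}
Indeed, if $\Delta\le\eps^2$ then $0\le\phi(u)-\phi(v)\le2\phi(v)\Delta/\eps^2$. If $\Delta>\eps^2$ then $\|A\|\le1/\Delta<\eps^{-2}$, so $\eps^2a_2\le a_1\le3/2$ and $y\le C$. In that case the last term of \eqref{eq:swap} suffices.

Recall that $1/k=\eps^3$. By Lemmas \ref{lem:shift}--\ref{lem:entry} and Cauchy--Schwarz, the last two terms of \eqref{eq:swap}, multiplied by $\I_\Omega$, have $\E'$-expectation at most $C\phi(v)\eps q+C\eps^2$. For the first term we use Lemma \ref{lem:entry}, the identity \eqref{eq:square} and $\PP(\Omega^c)\le C\eps^2$. Then \eqref{eq:sym} yields
\[
\E\Big[\phi(v)\frac{\kappa}{\rho^2}\Big]\le C\eps^2+\E\Big[\phi(v)\Big\{C\eps q+C\eps^{1/2}q^{3/2}-\frac{(\kappa+q)^2}{\rho^2}\Big\}\Big].
\]
As $\kappa\ge-\eps$, we have $(\kappa+q)^2\ge q^2/2-\eps^2$. Writing $q=\eps t$ and using $\rho\le3$, the expression in braces is at most
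\[
\eps^2\,(Ct+Ct^{3/2}-t^2/18+1)\le C\eps^2,
\]
uniformly in $t\ge0$. Hence $\E[\phi(v)\kappa/\rho^2]\le C\eps^2$.

Where $\kappa<0$ we have $\phi(v)|\kappa|=|\kappa|e^{-|\kappa|/\eps^2}\le\eps^2$, and elsewhere $\phi(v)=1$. Since $5/6\le\rho\le3$, it follows that $\E\kappa_+\le C\eps^2$. Finally, $\lmax(W)<v+\Delta$ gives
\[
\E\min\{1,(\lmax(W)-2)_+\}\le\E\kappa_++\E[\Delta\I_\Omega]+\PP(\Omega^c)\le C\eps^2,
\]
as claimed. \qed

\section{Section \ref{sec:dense} proofs}

\subsection{Proof of Theorem \ref{thm:dense}}

We may assume $\sigma>0$. With $Y=-\widetilde\Theta/\sqrt k$, we have $c=\PP(\lmax(Y)<\mu/(\sigma\sqrt k))$. In this proof constants may depend on the law of the entries.

\subsubsection*{Parts (i) and (iii)}

Let $x_{ij}$ be the entries of $-\widetilde\Theta$, and let $\hat x_{ij}=x_{ij}\I_{\{|x_{ij}|\le10^{-4}\sqrt k\}}$. The probability that this truncation changes any entry is at most
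\[
k^2\,\PP(|x_{12}|>10^{-4}\sqrt k)\le C\,\E\big[x_{12}^4\I_{\{|x_{12}|>10^{-4}\sqrt k\}}\big]\to0.
\]
The mean $m_k$ and standard deviation $s_k$ of $\hat x_{12}$ satisfy $|m_k|\le Ck^{-3/2}$, $s_k\le1$ and $s_k\to1$. For large $k$, the zero-diagonal matrix with entries $W_{ij}=(\hat x_{ij}-m_k)/(s_k\sqrt k)$ thus satisfies \eqref{eq:ass} with a fixed $K$. Its trace is zero, so $\lmax(W)\ge0$. If no entry is changed, then
\[
\lmax(Y)\le s_k\lmax(W)+\sqrt k\,|m_k|\le\lmax(W)+C/k.
\]
In Part (iii), Proposition \ref{prop:edge} and Markov's inequality now give
\[
1-c\le o(1)+\PP(\lmax(W)\ge2+\delta_k/2)\le o(1)+\frac{Ck^{-2/3}}{\min\{1,\delta_k/2\}}\to0.
\]
Part (i) is the special case $\liminf\delta_k>0$.

\subsubsection*{Part (ii)}

We use the fact that the classical equation $m(s-m)=1$ for the normalised resolvent trace \citep{Pastur} has no real root when $0<s<2$. Choose such an $s$, and $\delta>0$, so that eventually $\mu/(\sigma\sqrt k)\le s-\delta$. Then $c\le\PP(F)$ for $F=\{\lmax(Y)\le s-\delta\}$.

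Formulas \eqref{eq:var}--\eqref{eq:schur} do not require bounded entries, so on $F$ we may apply them to $W=Y$ at this fixed $s$. Put $m=k^{-1}\tr G$. From $m(s-m)\le s^2/4$, symmetry among the indices and $g(s-a_1)=1$,
\[
(1-s^2/4)\,\PP(F)\le\E[\{1-m(s-m)\}\I_F]=\E[\{1-g(s-m)\}\I_F]=\E[g(m-a_1)\I_F].
\]
On $F$ we have $g\le\|G\|\le1/\delta$. The rank-one term in \eqref{eq:schur} lies between 0 and $G$, so its trace is at most $1/\delta$, and $|m-k^{-1}\tr A|\le1/(k\delta)$. Moreover, $F$ implies $\lmax(W')\le s-\delta$, an event that is independent of $w$ and on which $\tr A^2\le k/\delta^2$. By \eqref{eq:var}, $\E[|a_1-k^{-1}\tr A|\,\I_F]\le C/(\delta\sqrt k)$. Hence $(1-s^2/4)\PP(F)\le C/(\delta^2\sqrt k)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:random}}

The case $\sigma=0$ is immediate, and decreasing $\delta$ if necessary we may assume $\delta<2$. With probability tending to 1, we have $\Theta\succeq(2+\delta)\sigma\sqrt k\,I+\sigma\widetilde\Theta$ in Part (i) and $\Theta\preceq(2-\delta)\sigma\sqrt k\,I+\sigma\widetilde\Theta$ in Part (ii). Apply Theorem \ref{thm:dense} to the right-hand sides. \qed

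\section{Section \ref{sec:sparse} proofs}

\subsection{Proof of Lemma \ref{lem:walk}}

The quantity $\E\tr X^n$ is the sum of $\E[X_{e_1}\cdots X_{e_n}]$ over the closed walks of length $n$ in $z$, where $e_t$ is the undirected edge used at step $t$. Say that a partition $\mathcal P$ of the steps \emph{fits} a walk if steps in the same block use the same edge. By independence and \eqref{eq:mom}, each walk contributes at most the sum of $\prod_{J\in\mathcal P}\beta_{|J|}$ over the partitions that fit it.

A given $\mathcal P$ fits at most $k\,d_z^{|\mathcal P|}$ walks. There are $k$ starting points, at most $d_z$ choices at the first step of each block, and at most one choice at every other step. Hence
\[
\E e^{s\lmax(X)}\le\E\tr e^{sX}\le k\sum_{n\ge0}\frac{s^n}{n!}\sum_{\mathcal P}\prod_{J\in\mathcal P}d_z\beta_{|J|}=k\exp\Big(d_z\sum_{r\ge1}\frac{\beta_rs^r}{r!}\Big).
\]
The equality is the exponential formula: the $j$th term in the series for the exponential collects the partitions with $j$ blocks. Taking expectations term by term is valid because $\E e^{s\|X\|}\le\prod_{i<j}\E e^{s|X_{ij}|}<\infty$. \qed

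\subsection{Proof of Theorem \ref{thm:sparse}}

Write $\Theta=\operatorname{diag}(\theta_{11},\dots,\theta_{kk})-X$ and $\Lambda=\lmax(X)$. Since $\tr X=0$, we have $\Lambda\ge0$. In Parts (i) and (ii), $1-c_z=\PP(\Lambda\ge\mu)$.

\subsubsection*{Part (i)}

Lemma \ref{lem:walk} and Example \ref{ex:slabs} give $\E e^{s\Lambda}\le ke^{\nu s^2/2}$. Markov's inequality with $s=t/\nu$, and Jensen's inequality with $s=\sqrt{2\log(k)/\nu}$, give respectively
\begin{equation}\label{eq:gauss}
\PP(\Lambda\ge t)\le ke^{-t^2/(2\nu)},\qquad\E\Lambda\le\sqrt{2\nu\log k}.
\end{equation}
Taking $t=\mu$ proves both claims.

\subsubsection*{Part (ii)}

Since $r!\ge2\cdot3^{r-2}$ for $r\ge2$, Lemma \ref{lem:walk} and Example \ref{ex:slabs} give
\[
\PP(\Lambda\ge\mu)\le k\exp\Big\{-s\mu+\frac{\nu s^2}{2(1-as/3)}\Big\},\qquad0<s<3/a.
\]
The choice $s=\mu/(\nu+a\mu/3)$ proves the first claim. The second follows because $\nu+a\mu/3\le\mu(\nu+a/3)$ for $\mu\ge1$.

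\subsubsection*{Part (iii)}

The variable $\theta_{\min}$ is exponential with rate $k/\mu$ and independent of $\Lambda$. Therefore
\[
c_z\ge\PP(\theta_{\min}>\Lambda)=\E e^{-k\Lambda/\mu}\ge\max\big\{e^{-kt/\mu}-\PP(\Lambda\ge t),\;1-k\,\E\Lambda/\mu\big\},
\]
and \eqref{eq:gauss} gives \eqref{eq:exp}. If $\mu/\sqrt\nu\le k$, the right-hand side of \eqref{eq:old} is negative. Otherwise $\log(2\sqrt2\,\mu/\sqrt\nu)\ge\log k$, so \eqref{eq:old} follows from \eqref{eq:exp}. Lastly, $\ell\ge1$ and $\ell e^{-\ell}=\alpha^2/(32e^2k^2)\le1/k$, whence $\ell\ge\log k$. Thus $\mu\ge2k\sqrt{\nu\ell}/\alpha$ and \eqref{eq:exp} give $c_z\ge1-\alpha$. \qed

\end{document}
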